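# A Short Regret Analysis for Representation Learning in Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main theorem of Yang, Hu, Lee and Du (2021). It concerns $T$ finite-action linear bandits in dimension $d$ that share a $k$-dimensional representation, and it bounds the regret of their greedy algorithm over $N$ rounds by $\widetilde O(T\sqrt{kN}+\sqrt{dkNT})$. We give a short, self-contained proof for the same algorithm. The original proof combines an in-sample error bound with an imported lower bound on the eigenvalues of each task's Gram matrix. We replace both by one exponential moment, which controls the error on fresh contexts directly. The proof uses no eigenvalue bound for random matrices and no failure events, and it removes the hypothesis $N\ge d^2$.

## 1 Introduction

Related decision problems often depend on the same few features, and a learner who faces them together should pay for finding those features only once. Yang et al. (2021) made this precise for linear bandits with Gaussian contexts. Their algorithm, MLinGreedy, alternates between greedy play and a rank-constrained least squares fit. Its regret is $\widetilde O(T\sqrt{kN}+\sqrt{dkNT})$, whereas treating the tasks separately costs $\widetilde O(T\sqrt{dN})$.

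Their analysis has three parts. First, Hoeffding's inequality and a net bound the error on the contexts already played. Second, the Gram matrix of every task in every epoch is shown to have a large least eigenvalue, for which the reader is referred to a proof of Han et al. (2020). Third, these two high-probability statements are combined with a high-probability bound on the new contexts. The second part is the only one that uses the law of the greedy choice, and it leads to the following question:

> **Can the regret bound be proved without controlling the Gram matrices?**

We show that it can. In every fixed direction, the context that the greedy rule selects is at least as spread out as an unselected one, in the sense of the Laplace transform of its square. Such a Laplace transform is exactly what remains when the noise is integrated out of the exponentiated squared loss. Noise and contexts can therefore be handled in a single expectation.

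**Our Contributions**

- We prove Theorem 1 of Yang et al. (2021) from two lemmas: a one-dimensional Gaussian comparison, and an estimation bound in expectation. Both are proved in full. The tools are Jensen's inequality, scalar Gaussian and sub-Gaussian estimates, and rounding to a grid.
- The same proof gives a somewhat stronger statement. It needs no lower bound on $N$ in terms of $d$, and it allows coefficients of norm $O(\sqrt d)$.
- Separately from this proof, we examine how much independence the theorem needs. It survives arbitrary dependence between tasks, but it is false under arbitrary dependence between actions.

**Organization** Section 2 reviews earlier analyses and the origins of our tools. Section 3 fixes the model. Section 4 states the results and outlines the argument, and Section 5 concludes. Appendix A contains the entire proof of the main theorem. Appendices B and C treat dependent contexts and are not used in Appendix A.

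## 2 Related Work

We discuss only work that bears on the proof.

The closest work is Yang et al. (2021), to whom the model, the algorithm and the rate are due. Our passage from estimation error to regret, and our sum over epochs, follow theirs, carried out in expectation. We do not revisit their lower bounds or their infinite-action results. Cella et al. (2023) obtained the same rate without $N\ge d^2$ for a different policy based on the trace norm, using restricted strong convexity and the matrix Freedman inequality. Lin et al. (2024) analyzed a gradient-based estimator under an additional incoherence assumption.

Analyses of greedy linear bandits commonly go through the least eigenvalue of the Gram matrix (Kannan et al., 2018; Han et al., 2020; Bastani et al., 2021). Like Han et al., we use the fact that greedy selection preserves the Gaussian variation orthogonal to the selection direction. We draw only a scalar consequence from it.

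Bounding population error by an exponential moment over a discretized class is the method of Barron and Cover (1991); see also Zhang (2006). Kawakita and Takeuchi (2016) developed it for regression with random design. Agarwal et al. (2020) and Cheng et al. (2022) used it for maximum likelihood in low-rank MDPs, the latter with several tasks. Our grid step is the usual maximal inequality for Lipschitz processes (van Handel, 2016), and shrinking an estimate toward the truth by convexity is a standard localization device. In supervised multi-task learning, Zhang et al. (2024) obtained guarantees with few samples per task by other means.

Our part is to make the Barron–Cover method apply to MLinGreedy. This takes a comparison inequality for the greedy choice (Lemma 1) and a column-wise clipping that handles the unbounded estimator.

## 3 Preliminaries

**Notation.** Let $[n]=\{1,\dots,n\}$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\Phi$ for the standard normal distribution function. For the covariances $\Sigma_t$ below, put $\|v\|_t=(v^\top\Sigma_tv)^{1/2}$. The symbol $\lesssim$ hides a factor that depends only on the constants in the assumptions. A variable $\varepsilon$ is 1-sub-Gaussian if $\mathbb E e^{\lambda\varepsilon}\le e^{\lambda^2/2}$ for all real $\lambda$. This implies $\mathbb E\varepsilon^2\le1$ and $\Pr[\varepsilon^2>s]\le2e^{-s/2}$.

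**Problem Setup.** Task $t\in[T]$ has an unknown coefficient $\theta_t\in\mathbb R^d$. In round $n\in[N]$ it offers contexts $x_{n,t,1},\dots,x_{n,t,K}$. The player picks $a_{n,t}\in[K]$ for each task and then observes $r_{n,t}=\langle x_{n,t,a_{n,t}},\theta_t\rangle+\varepsilon_{n,t}$. The noise variables are 1-sub-Gaussian, independent of each other, and independent of the contexts. The regret is

$$
R^{N,T}=\sum_{n=1}^N\sum_{t=1}^T\max_{a\in[K]}\langle x_{n,t,a}-x_{n,t,a_{n,t}},\theta_t\rangle .
$$

**Assumptions.** The first assumption links the tasks.

**Assumption 1 (Shared Representation).** The matrix $\Theta=[\theta_1,\dots,\theta_T]$ has rank at most $k$, and $\|\theta_t\|_t=O(1)$ for all $t$.

The rank condition says that $\theta_t=Bw_t$ for a common $B\in\mathbb R^{d\times k}$. Some normalization is needed, because the first epoch is played without information. Ours is weaker than the customary $\|\theta_t\|\le1$, which is implicit in Yang et al. (2021).

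**Assumption 2 (Gaussian Contexts).** The contexts $x_{n,t,a}\sim\mathcal N(0,\Sigma_t)$ are independent, and every eigenvalue of $\Sigma_t$ lies between $\Omega(1/d)$ and $O(1/d)$.

Yang et al. display only the marginal laws in their assumption, and describe it as i.i.d. sampling in their conclusion. We have written the independence out. Propositions 2 and 3 address weaker readings.

## 4 Main Results for Finite-Action Setting

We first recall the algorithm.

> **Algorithm 1: MLinGreedy (Yang et al., 2021)**
>
> Set $M=\lceil\log_2\log_2N\rceil$, $\mathcal G_0=0$, $\mathcal G_M=N$, and $\mathcal G_m=\lfloor N^{1-2^{-m}}\rfloor$ for $0<m<M$. Start from $\widehat\theta_{0,t}=0$. For $m=1,\dots,M$:
>
> 1. In each round $n\in(\mathcal G_{m-1},\mathcal G_m]$ and each task $t$, play the action $a$ that maximizes $\langle x_{n,t,a},\widehat\theta_{m-1,t}\rangle$.
> 2. Let $[\widehat\theta_{m,1},\dots,\widehat\theta_{m,T}]$ minimize $\sum_{n=\mathcal G_{m-1}+1}^{\mathcal G_m}\sum_{t}(\langle x_{n,t,a_{n,t}},\vartheta_t\rangle-r_{n,t})^2$ over all matrices $[\vartheta_1,\dots,\vartheta_T]$ of rank at most $k$.

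Ties between actions go to the smallest index. We allow the minimization to be solved up to an additive error of $1$, which also covers short epochs in which the infimum may not be attained. We take $N\ge3$, so that $M\ge1$.

**Theorem 1 (Regret of Algorithm 1).** *Under Assumptions 1 and 2,*

$$
\mathbb E[R^{N,T}]\lesssim\big(T\sqrt{kN}+\sqrt{dkNT}\big)\sqrt{\log(2K)\log(NTKd)}\;\lceil\log_2\log_2N\rceil .
$$

*In particular, if $K,T\le\mathrm{poly}(d)$ and $N\ge d^2$, then $\mathbb E[R^{N,T}]=\widetilde O(T\sqrt{kN}+\sqrt{dkNT})$.*

The last sentence is Theorem 1 of Yang et al. (2021). Both terms come from one parameter count: the error matrix has rank at most $2k$, so $2k(d+T)$ numbers describe it.

The proof, given in Appendix A, considers the improvement in empirical loss over the truth, plus a bonus that grows with the population error. By Lemma 1, this sum has exponential moment at most one at each fixed matrix. Its supremum over bounded low-rank matrices therefore has mean $\widetilde O(k(d+T))$. The estimator fits the data as well as the truth does, so its bonus must be small. The estimator need not be bounded, but regret depends only on the truncated errors $\min\{1,\|\widehat\theta_t-\theta_t\|_t\}$. We may therefore clip the columns of the error matrix, which does not increase its rank.

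The next two statements concern the reading of Assumption 2. Independence between tasks can be dropped.

**Proposition 2 (Dependent Tasks).** *Suppose that $\|\theta_t\|\le1$ for all $t$. Theorem 1 remains true if, within a round, the action sets of different tasks are arbitrarily dependent. Different rounds, and the $K$ contexts within one action set, are still assumed independent.*

Gaussian marginals alone are not enough for the conclusion to hold.

**Proposition 3 (Dependent Actions).** *Let $T=k=1$, $K=d$ and $N=d^9$, with $d$ large. There is an instance with $\|\theta_1\|=1$, i.i.d. action sets and marginals $x_{n,1,a}\sim\mathcal N(0,I/d)$ on which Algorithm 1, with exact minimization, has $\mathbb E[R^{N,1}]\gtrsim d\sqrt N$.*

This exceeds $\widetilde O(\sqrt{dN})$ by a power of $d$. The two propositions are proved in Appendices B and C.

## 5 Conclusion

The regret bound for MLinGreedy follows from a scalar comparison and one exponential moment. The Gram matrices play no role in the proof, and they may even be singular.

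**Other Context Distributions** Apart from moment bounds and a bound on the expected maximum of $K$ scores, Gaussianity enters only through Lemma 1. It would be useful to know which other distributions satisfy that lemma up to a constant rescaling of the variance.

## A Proof of Theorem 1

**Lemma 1 (Greedy Selection).** *Fix $u,v\in\mathbb R^d$. Among independent vectors $x_1,\dots,x_K\sim\mathcal N(0,\Sigma_t)$, let $x$ be the first that maximizes $\langle x_a,u\rangle$. Then*

$$
\mathbb E\,e^{-\langle x,v\rangle^2/8}\le\mathbb E\,e^{-\langle x_1,v\rangle^2/8}=\big(1+\|v\|_t^2/4\big)^{-1/2}.
$$

*Proof.* The equality is a Gaussian integral, and $x=x_1$ if $u=0$. Otherwise put $s_a=\langle x_a,u\rangle/\|u\|_t\sim\mathcal N(0,1)$. Write $\langle x_a,v\rangle=\alpha s_a+y_a$, where the $y_a\sim\mathcal N(0,\beta^2)$ are independent of all the scores $s_a$. The choice depends only on the scores, so $\langle x,v\rangle$ has the law of $\alpha S+y_1$, where $S=\max_as_a$.

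For $z\ge0$, let $p=\Phi(z)$ and $q=1-p$. Then

$$
\Pr[|S|\le z]=p^K-q^K\le(p-q)(p+q)^{K-1}=\Pr[|s_1|\le z].
$$

The function $s\mapsto\mathbb Ee^{-(\alpha s+y_1)^2/8}=(1+\beta^2/4)^{-1/2}e^{-\alpha^2s^2/(8+2\beta^2)}$ is nonincreasing in $|s|$. Its mean at $S$ is therefore at most its mean at $s_1$. ∎

**Lemma 2 (Estimation Error).** *Let $X_1,\dots,X_T\in\mathbb R^{L\times d}$ be random matrices such that, for all fixed $v_1,\dots,v_T$,*

$$
\mathbb E\exp\Big(-\frac18\sum_t\|X_tv_t\|^2\Big)\le\prod_t\big(1+\|v_t\|_t^2/4\big)^{-L/2}.\tag{1}
$$

*Let the entries of $\varepsilon_1,\dots,\varepsilon_T\in\mathbb R^L$ be 1-sub-Gaussian, independent of each other and of these matrices. Let $\Lambda\ge2$ be an upper bound for $L,T,d$ and for all $\|\Sigma_t\|$, $\|\Sigma_t^{-1}\|$ and $\mathbb E\|X_t\|_F^2$. Suppose that a random matrix $[\delta_1,\dots,\delta_T]$ has rank at most $2k$ and satisfies*

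$$
\sum_t\|\varepsilon_t-X_t\delta_t\|^2\le\sum_t\|\varepsilon_t\|^2+1.\tag{2}
$$

*Then*

$$
\mathbb E\sum_t\min\{1,\|\delta_t\|_t^2\}\lesssim\frac{k(d+T)\log\Lambda}{L}.
$$

*Proof.* For $V=[v_1,\dots,v_T]$, define

$$
g_t(v)=\|\varepsilon_t\|^2-\|\varepsilon_t-X_tv\|^2,\qquad h_t(v)=\log\big(1+\|v\|_t^2/4\big),\qquad F(V)=\sum_t\big[g_t(v_t)+2Lh_t(v_t)\big].
$$

*Step 1: One matrix.* Fix $V$. Since $g_t(v)=2\langle\varepsilon_t,X_tv\rangle-\|X_tv\|^2$, integrating out the noise and then using (1) gives

$$
\mathbb Ee^{F(V)/4}\le\mathbb E\exp\Big(\sum_t\Big[-\frac18\|X_tv_t\|^2+\frac L2h_t(v_t)\Big]\Big)\le1.\tag{3}
$$

*Step 2: Bounded matrices.* Let $\mathcal V$ be the set of $d\times T$ matrices of rank at most $2k$ whose columns have Euclidean norm at most $\Lambda^3$. Write $V\in\mathcal V$ as $UZ$, where $U$ has $\min\{2k,d\}$ orthonormal columns. All entries of $U$ and $Z$ lie in $[-\Lambda^3,\Lambda^3]$. Round them toward zero to multiples of $\Lambda^{-12}$. The product then lies in a fixed set $\mathcal C$ of size at most $(3\Lambda^{15})^{2k(d+T)}$, and each of its columns has moved by at most $2d^{3/2}\Lambda^{-9}\le\Lambda^{-6}$.

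On the ball $\|v\|\le2\Lambda^3$, the gradient of $g_t+2Lh_t$ satisfies

$$
\Big\|2X_t^\top(\varepsilon_t-X_tv)+\frac{L\Sigma_tv}{1+\|v\|_t^2/4}\Big\|\le2\|X_t\|_F\|\varepsilon_t\|+4\Lambda^3\|X_t\|_F^2+2\Lambda^5.
$$

The right side has mean at most $5\Lambda^5$. The largest change in $F$ caused by rounding thus has mean at most $T\cdot5\Lambda^5\cdot\Lambda^{-6}\le5$. By Jensen's inequality and (3),

$$
\mathbb E\sup_{V\in\mathcal V}F(V)\le5+4\log\sum_{V\in\mathcal C}\mathbb Ee^{F(V)/4}\le5+4\log|\mathcal C|\lesssim k(d+T)\log\Lambda.\tag{4}
$$

*Step 3: Clipping.* Let $\bar\delta_t=\delta_t$ if $\|\delta_t\|_t\le\Lambda^2$, and let $\bar\delta_t=\Lambda^2\delta_t/\|\delta_t\|_t$ otherwise. Rescaling columns does not increase rank, and $\|\bar\delta_t\|\le\Lambda^{5/2}$. Hence $\bar\Delta=[\bar\delta_1,\dots,\bar\delta_T]\in\mathcal V$. With $b=\log(1+\Lambda^4/4)$, we claim that

$$
g_t(\bar\delta_t)+Lh_t(\bar\delta_t)\ge g_t(\delta_t)-\sum_{i=1}^L(\varepsilon_{i,t}^2-b)_+ .\tag{5}
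$$

This is clear for an unclipped column. For a clipped column, $h_t(\bar\delta_t)=b$. Moreover, $g_t$ is concave, vanishes at $0$ and never exceeds $\|\varepsilon_t\|^2$, so

$$
g_t(\bar\delta_t)\ge\min\{0,g_t(\delta_t)\}\ge g_t(\delta_t)-\|\varepsilon_t\|^2 .
$$

Adding $Lb$ proves (5).

Each of the $LT\le\Lambda^2$ terms $(\varepsilon_{i,t}^2-b)_+$ has mean at most $\int_b^\infty2e^{-s/2}\,ds\le8/\Lambda^2$. Also, $\sum_tg_t(\delta_t)\ge-1$ by (2). Summing (5) over $t$ therefore gives

$$
\mathbb EF(\bar\Delta)\ge L\,\mathbb E\sum_th_t(\bar\delta_t)-9\ge\frac L5\,\mathbb E\sum_t\min\{1,\|\delta_t\|_t^2\}-9,
$$

where we used $\log(1+s/4)\ge\min\{1,s\}/5$ for $s\ge0$. Comparing with (4) proves the lemma. ∎

*Proof of Theorem 1.* Let $L_m=\mathcal G_m-\mathcal G_{m-1}$, and let $\Lambda=CNTKd$ for a large constant $C$. Put

$$
D=k(d+T)\log\Lambda,\qquad\delta_{m,t}=\widehat\theta_{m,t}-\theta_t,\qquad e_{m,t}=\min\{\|\theta_t\|_t,\|\delta_{m,t}\|_t\}.
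$$

Fix $1\le m<M$ and condition on the history before epoch $m$. Let the rows of $X_t$ be the contexts played in task $t$ during this epoch. The greedy directions are fixed, so all $L_mT$ rows are independent of each other and of the epoch's noise. Lemma 1 then gives (1), and $\mathbb E\|X_t\|_F^2\le NK\operatorname{tr}\Sigma_t\le\Lambda$. The matrix with columns $\delta_{m,t}$ has rank at most $2k$, and it satisfies (2) because $\Theta$ is feasible. Since $\|\theta_t\|_t\lesssim1$, Lemma 2 yields

$$
\mathbb E\sum_te_{m,t}^2\lesssim D/L_m.\tag{6}
$$

Now consider task $t$ in a round of epoch $m+1$, where $m\ge0$. Let $x$ be the played context and $x^*$ the best one. Greediness gives

$$
\langle x^*-x,\theta_t\rangle\le\langle x-x^*,\delta_{m,t}\rangle .
$$

The regret of this play is thus at most $2\max_a|\langle x_{n,t,a},v\rangle|$, both for $v=\theta_t$ and for $v=\delta_{m,t}$. The contexts are independent of the past, and the largest absolute value of $K$ standard normals has mean at most $\sqrt{2\log(2K)}$. So the play has expected regret at most $2\sqrt{2\log(2K)}\,\mathbb Ee_{m,t}$. By $e_{0,t}\lesssim1$, the Cauchy–Schwarz inequality and (6),

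$$
\mathbb E[R^{N,T}]\lesssim\sqrt{\log(2K)}\,\Big(TL_1+\sqrt{TD}\sum_{m=1}^{M-1}\frac{L_{m+1}}{\sqrt{L_m}}\Big).\tag{7}
$$

Finally, let $\gamma_m=N^{1-2^{-m}}$. For $1\le m<M$ we have $\gamma_m/\gamma_{m-1}=N^{2^{-m}}>2$, so $L_m\ge\mathcal G_m/2\ge\gamma_m/4$. Since $N\le2\gamma_M$, we also have $L_m\le2\gamma_m$ for every $m\le M$. As $\gamma_{m+1}=\sqrt{N\gamma_m}$, it follows that $L_1\le2\sqrt N$ and $L_{m+1}/\sqrt{L_m}\le4\sqrt N$. Hence (7) is at most a constant times

$$
M\sqrt{NT\,k(d+T)\log(2K)\log\Lambda},
$$

which is the stated bound. ∎

## B Proof of Proposition 2

Independence between tasks was used only to obtain (6), so it suffices to prove (6) again. For this extension we do use an eigenvalue bound, which follows quickly from Lemma 1.

*Proof of Proposition 2.* Keep the notation of Appendix A, condition on the past, and write $L=L_m$. Let $C'$ be a large constant. If $L\le C'd\log\Lambda$, then (6) follows from $e_{m,t}^2\le\|\theta_t\|_t^2\lesssim1/d$.

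Otherwise put $Y_t=X_t\Sigma_t^{-1/2}$. For a fixed unit vector $w$, Lemma 1 with $v=\sqrt{12}\,\Sigma_t^{-1/2}w$ gives $\mathbb Ee^{-3\|Y_tw\|^2/2}\le2^{-L}$. Also, $\mathbb E\|Y_t\|_F^2\le LKd$. By Markov's inequality,

$$
\Pr\big[\|Y_tw\|\le\sqrt L/2\big]\le e^{3L/8}2^{-L}\le e^{-L/4},\qquad\Pr\big[\max_t\|Y_t\|_F>\Lambda\sqrt L\big]\le1/\Lambda .
$$

Take a union bound over the tasks and over a $1/(4\Lambda)$-net of the unit sphere with at most $(12\Lambda)^d$ points. It shows that the event

$$
\mathcal E=\big\{\|X_tv\|^2\ge L\|v\|_t^2/16\ \text{ for all }t\text{ and }v\big\}
$$

fails with probability at most $1/\Lambda+T(12\Lambda)^de^{-L/4}\le2/\Lambda$.

On $\mathcal E$, inequality (1) holds pointwise with $\Sigma_t/16$ in place of $\Sigma_t$. The event is independent of the epoch's noise. Lemma 2 therefore applies conditionally on $\mathcal E$, with $\Sigma_t/16$ and $16\Lambda$. The complement of $\mathcal E$ contributes $O(T/\Lambda)=O(1/L)$ to the left side of (6). ∎

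## C Proof of Proposition 3

We couple the actions so that the best one reveals almost nothing about one coordinate of the coefficient.

*Proof of Proposition 3.* Drop the task index, and let $\theta=(1,0,\dots,0)$ and $\rho=d^{-3}$. In each round, independently draw $U\sim\mathrm{Unif}(0,1)$, $\zeta\sim\mathcal N(0,I_{d-2})$ and $\eta_1,\dots,\eta_d\sim\mathcal N(0,1)$. Let $j$ minimize $|\eta_j|$, and set

$$
x_a=d^{-1/2}(\xi_a,\eta_a,\zeta),\qquad\xi_a=\Phi^{-1}\big((U+\rho\,\mathbb I\{a=j\})\bmod1\big).
$$

Given $\eta$ and $\zeta$, each $\xi_a$ is standard normal, so $x_a\sim\mathcal N(0,I/d)$. Action $j$ is the unique best action when $U<1-\rho$. Let the noise be standard normal in epoch $M-1$ and zero in all other epochs.

Every epoch has at least $d$ rounds, and each context avoids any given hyperplane almost surely. All designs therefore have full column rank almost surely, and $\widehat\theta_{M-2}=\theta$. In epoch $M-1$ the algorithm thus plays $j$ whenever $U<1-\rho$.

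For an absolute constant $c>0$ we have $\Pr[|\eta_j|>s]=\Pr[|\eta_1|>s]^d\le e^{-csd}$, so $\mathbb E\eta_j^2\lesssim d^{-2}$. The Gram matrix $A$ of epoch $M-1$ consequently satisfies

$$
\mathbb EA_{22}\le\frac Nd\Big(\mathbb E\eta_j^2+\rho\,\mathbb E\sum_a\eta_a^2\Big)\lesssim d^6=\rho^{-2}.
$$

Given the design, $\widehat\theta_{M-1}-\theta\sim\mathcal N(0,A^{-1})$. With probability at least $1/2$ we have $(A^{-1})_{22}\ge1/A_{22}\gtrsim\rho^2$. By symmetry of this Gaussian, the first two coordinates $\tau_1,\tau_2$ of $\widehat\theta_{M-1}$ satisfy $\tau_1\le1$ and $|\tau_2|\ge\rho$ with probability bounded below by a positive constant. Condition on this event.

Consider a round of epoch $M$. For large $d$, with probability at least $1/5$ we have $U\in[1/4,1/2]$, $|\eta_j|\le1$, $\max_a\eta_a>5$ and $\min_a\eta_a<-5$. The derivative of $\Phi^{-1}$ lies in $[1,4]$ on $[1/4,3/4]$, so in that case $\rho\le\xi_j-\xi_a\le4\rho$ for all $a\ne j$. Choose $a$ with $\tau_2\eta_a>5|\tau_2|$. Then

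$$
\sqrt d\,\langle x_a-x_j,\widehat\theta_{M-1}\rangle>-4\rho+4|\tau_2|\ge0 .
$$

The algorithm therefore misses $j$ and loses at least $\rho/\sqrt d$. Epoch $M$ has at least $N/2$ rounds, so $\mathbb E[R^{N,1}]\gtrsim N\rho/\sqrt d=d\sqrt N$. ∎
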